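\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lem}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{Definition}{Definition}[section]

\DeclareMathOperator{\vect}{vec}
\DeclareMathOperator{\vech}{vech}
\DeclareMathOperator{\avar}{avar}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\OLS}{\mathrm{OLSVAR}}
\newcommand{\RR}{\mathrm{RRVAR}}
\newcommand{\EV}{\mathrm{EVAR}}
\newcommand{\RE}{\mathrm{REVAR}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\title{\bf A Short Proof of the Asymptotic Efficiency Ordering for Gaussian
Reduced-rank Envelope Vector Autoregressive Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

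\begin{document}
\maketitle

\begin{abstract}
A vector autoregressive (VAR) model can be made more parsimonious by a rank
restriction, by an envelope restriction, or by both. The main theorem of Samadi
and Herath (2023) compares the resulting maximum likelihood estimators for a
stable Gaussian VAR of fixed dimension and order. When the rank and the envelope
dimension are correctly specified, imposing both restrictions is asymptotically
at least as efficient as imposing one, and imposing one is at least as efficient
as least squares. The theorem was obtained from the general theory of
overparameterized structural models. We give a short direct proof. A Krylov
matrix provides an explicit smooth right inverse of the parameterization, and the
Pythagorean theorem then shows that each estimator is, to first order, an
orthogonal projection of the least squares estimator. The same argument yields
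the accompanying Gaussian variance decompositions, and the possibly singular
normal limit under i.i.d.\ errors with finite fourth moments.
\end{abstract}

\noindent{\it Keywords:} Envelope model, Krylov matrix, Reduced-rank
autoregression.

\section{Introduction}

Vector autoregressions are a basic tool for multivariate time series
(L\"utkepohl, 2005), but their number of coefficients is quadratic in the number
of series. Restrictions are therefore often imposed, and one wants to know how
much precision they provide. We write a $q$-dimensional VAR($p$) process as
\begin{equation}\label{var}
y_t=\alpha+\beta x_t+\varepsilon_t,\qquad
x_t=(y_{t-1}',\dots,y_{t-p}')',\qquad t=1,\dots,T,
\end{equation}
with $\beta=(\beta_1,\dots,\beta_p)\in\R^{q\times qp}$ and errors of mean zero
and covariance matrix $\Sigma>0$. The unrestricted model is fitted by ordinary
least squares (OLSVAR).

Reduced-rank regression goes back to Anderson (1951). The reduced-rank VAR
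(RRVAR) model is due to Velu et al.\ (1986), and Anderson (2002) developed its
limit theory. Cook et al.\ (2010) introduced envelopes, which tie the column
space of $\beta$ to an invariant subspace of $\Sigma$, and Wang and Ding (2018)
formulated the envelope VAR (EVAR) model. The two restrictions were combined by
Cook et al.\ (2015) in regression and by Samadi and Herath (2023) in the
reduced-rank envelope VAR (REVAR) model.

Proposition 4 of Samadi and Herath (2023), which we call the main theorem,
concerns a stable Gaussian VAR fitted with the true rank and envelope dimension.
It gives the asymptotic covariance matrices of the estimators and orders them as
\[
\OLS\ \ge\ \RR\ \ge\ \RE,\qquad \OLS\ \ge\ \EV\ \ge\ \RE .
\]
Their Propositions 5 and 6 decompose these matrices, and their Proposition 7
treats non-normal errors.

The ordering follows quickly from the covariance formulas. The difficulty is to
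justify those formulas, since the parameters are not identified and the envelope
estimators have no closed form. Samadi and Herath (2023) appeal to Shapiro
(1986), as is usual for envelopes (Cook et al., 2010, 2015; Ding and Cook, 2018;
Ma et al., 2021). That theory applies at a regular point, where in particular the
Jacobian has locally constant rank, so that one can pass to identified
coordinates. For reduced-rank generalized linear models, Bura et al.\ (2018)
instead construct a second, injective parameterization, match the ranges of the
two Jacobians, and apply a general theorem on M-estimators.

We show that identified coordinates are unnecessary. It suffices to recover
\emph{some} parameter value smoothly from $(\beta,\Sigma)$, and a few explicit
formulas do this. Two comparisons of the likelihood then complete the argument.
The proof of the main theorem uses no rank calculation for a Jacobian, no inverse
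or implicit function theorem, no analysis of the Grassmannian objective function,
and no general theorem on constrained estimation. Beyond elementary probability,
it needs only the ergodic theorem and the martingale central limit theorem, both
applied to least squares. We also obtain Propositions 5--7 of Samadi and Herath
(2023), apart from a positive definiteness assertion in Proposition 7 that is
false without a further assumption (Section \ref{nonnormal}).

Several ingredients are known. The Krylov description of an envelope appears in
Cook et al.\ (2007, 2013). Recovering a column space by multiplication with a
test matrix is standard in numerical linear algebra (Halko et al., 2011). The
view of a constrained estimator as a local projection is due to Chernoff (1954);
see also Geyer (1994). The last step, from nested column spaces to ordered
covariances, is the one used by Cook et al.\ (2015) and Samadi and Herath (2023).
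Our contribution is the right inverse in Lemma \ref{inverse}, which we have not
seen used for these models, and the self-contained proof that it permits.

For a matrix $X$, let $\Span(X)$ be its column space and $X^\dagger$ its
Moore--Penrose inverse, and put $P_X=XX^\dagger$ and $Q_X=I-P_X$. On matrices of
full column rank, $X^\dagger=(X'X)^{-1}X'$ is a smooth function of $X$. The
operators $\vect$ and $\vech$ and the product $\otimes$ have their usual
meanings. We write $\avar(\sqrt T\,\wh h)=V$ when $\sqrt T(\wh h-h_0)$ converges
in distribution to $\mathcal N(0,V)$, where $h_0$ is the true value. For a matrix
estimator, $\av(\wh\beta)$ abbreviates $\avar\{\sqrt T\vect(\wh\beta)\}$.
Symmetric matrices are compared in the positive semidefinite order, and empty
blocks are omitted.

Section \ref{models} describes the models. Section \ref{estimation} states the
two lemmas behind the proof, Section \ref{asymptotics} gives the asymptotic
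results, and Section \ref{discussion} discusses their scope. All proofs are in
the Supplementary Materials at the end; the main theorem is proved in S1--S4.

\section{Reduced-rank Envelope Vector Autoregression}\label{models}

Throughout, $p$ and $q$ are fixed and \eqref{var} is stable, meaning that
$\det(I-\sum_j\beta_j\zeta^j)\ne0$ for $|\zeta|\le1$. The errors are i.i.d.\ with
finite fourth moments, and $y_t$ is the stationary solution. Fixed initial values
make no difference to the results, and $\Gamma=\cov(x_t)$ is positive definite
(see S4).

The true parameter is $h_0=(\beta,\Sigma)$. A pair $h=(b,S)$, with
$b\in\R^{q\times qp}$ and $S$ symmetric, is identified with the vector
$(\vect(b)',\vech(S)')'$. The unrestricted parameter set is
$\M_{\OLS}=\{(b,S):S>0\}$.

\subsection{Reduced-rank VAR Model}

Let $d=\rank(\beta)$, and fix a factorization $\beta=AB$ with
$A\in\R^{q\times d}$ and $B\in\R^{d\times qp}$. The RRVAR parameter set is
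\[
\M_{\RR}=\{(b,S)\in\M_{\OLS}:\rank(b)\le d\}.
\]

\subsection{Envelope VAR Model}

\begin{Definition}[Cook et al., 2010]
A subspace with orthogonal projection $P$ reduces a symmetric matrix $S$ if it is
invariant under $S$, or equivalently if $S=PSP+(I-P)S(I-P)$. The envelope
$\mathcal E_\Sigma(\beta)$ is the smallest subspace that contains $\Span(\beta)$
and reduces $\Sigma$.
\end{Definition}

Let $u=\dim\mathcal E_\Sigma(\beta)$, and fix an orthogonal matrix
$(\Phi,\Phi_0)$ with $\Span(\Phi)=\mathcal E_\Sigma(\beta)$. Then
$\beta=\Phi\xi$ and $\Sigma=\Phi\Omega\Phi'+\Phi_0\Omega_0\Phi_0'$ for some $\xi$
and some $\Omega,\Omega_0>0$. The EVAR parameter set $\M_{\EV}$ consists of all
$(b,S)\in\M_{\OLS}$ for which some $u$-dimensional subspace contains $\Span(b)$
and reduces $S$.

\subsection{Reduced-rank Envelope VAR Model}

With $\nu=\Phi'A$, we have $A=\Phi\nu$, $\xi=\nu B$ and $\beta=\Phi\nu B$, and
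each of $A$, $B$, $\nu$ has rank $d$. The REVAR parameter set is
\[
\M_{\RE}=\M_{\RR}\cap\M_{\EV}.
\]
All four sets contain $h_0$ and are closed in $\M_{\OLS}$. For $\M_{\EV}$, this
holds because the orthogonal projections of rank $u$ form a compact set.

\section{Estimation}\label{estimation}

\subsection{Parameterization for each Model}

For $F\in\R^{q\times u}$ near $\Phi$, the matrix $F_0=Q_F\Phi_0$ is a basis of
$\Span(F)^\perp$ that depends smoothly on $F$. The parameterizations and their
true arguments are
\begin{equation}\label{param}
\begin{aligned}
g_{\RR}(Y,Z,S)&=(YZ,\ S), &&\text{at }(A,B,\Sigma),\\
g_{\EV}(F,X,\Delta,\Delta_0)&=(FX,\ F\Delta F'+F_0\Delta_0F_0'),
&&\text{at }(\Phi,\xi,\Omega,\Omega_0),\\
g_{\RE}(F,Y,Z,\Delta,\Delta_0)&=g_{\EV}(F,YZ,\Delta,\Delta_0),
&&\text{at }(\Phi,\nu,B,\Omega,\Omega_0),
\end{aligned}
\end{equation}
where $S$, $\Delta$ and $\Delta_0$ are symmetric. The map $g_{\OLS}$ is the
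identity. When a statement applies to every model, we write $\M$ for the set, $g$
for the map, $\theta_0$ for the true argument, and $G$ for the Jacobian of $g$ at
$\theta_0$. Each $g$ maps a Euclidean neighborhood of $\theta_0$ smoothly into
$\M$, and $g(\theta_0)=h_0$.

Following Samadi and Herath (2023), we denote $G_{\RR}$ by $H$ and $G_{\RE}$ by
$R$. The results depend on these matrices only through their column spaces.
Requiring $(F,F_0)$ to be orthogonal, as those authors do, leaves $\Span(R)$
unchanged (see S5).

\begin{lem}\label{inverse}
For each model there is a smooth map $s$, defined on a neighborhood of $h_0$ in
$\M_{\OLS}$, such that $s(h_0)=\theta_0$ and
\[
g(s(h))=h\qquad\text{for all }h\in\M\text{ near }h_0 .
\]
\end{lem}

The main point is that a basis of the envelope can be chosen as a polynomial in
$(b,S)$.

\subsection{Maximum Likelihood Estimation}

Let $\wt h=(\wt\beta,\wt\Sigma)=\wh h_{\OLS}$ consist of the least squares
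coefficient matrix and residual covariance matrix, and let $\wh\Gamma$ be the
sample covariance matrix of $x_t$. Both covariance matrices have divisor $T$.
They are positive definite with probability tending to one, and we work on that
event. After maximization over the intercept, the conditional Gaussian
log-likelihood equals a constant minus $TD(h)/2$, where
\begin{equation}\label{disc}
D(b,S)=\sum_{i=1}^q(\lambda_i-1-\log\lambda_i)
+\tr\{S^{-1}(b-\wt\beta)\wh\Gamma(b-\wt\beta)'\}
\end{equation}
and the $\lambda_i$ are the eigenvalues of $S^{-1}\wt\Sigma$. Indeed, the
residual covariance matrix at $b$ is
$\wt\Sigma+(b-\wt\beta)\wh\Gamma(b-\wt\beta)'$. A maximum likelihood estimator
(MLE) $\wh h$ is any measurably chosen minimizer of $D$ over $\M$. We keep this
definition when the errors are not normal.

Lengths and orthogonality of pairs always refer to the norm
\begin{equation}\label{norm}
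\|(b,S)\|^2=\tr(\Sigma^{-1}b\Gamma b')+\tfrac12\tr\{(\Sigma^{-1}S)^2\}=h'Jh .
\end{equation}
This defines the Gaussian Fisher information $J$. It is block diagonal, with
first block $\Gamma\otimes\Sigma^{-1}$. The next lemma says that an MLE is almost
a nearest point to $\wt h$.

\begin{lem}\label{nearest}
Let $\M$ be any closed subset of $\M_{\OLS}$ containing $h_0$. Then $D$ attains
its minimum on $\M$. Along any sequence $(\wt h,\wh\Gamma)\to(h_0,\Gamma)$, every
choice of minimizers satisfies $\wh h\to h_0$, and
\begin{equation}\label{compare}
\|\wh h-\wt h\|\le\{1+o(1)\}\,\|k-\wt h\|
\end{equation}
for every accompanying sequence $k\in\M$ with $k\to h_0$.
\end{lem}

In particular, an MLE computed under the restriction $\rank(b)\le d$ eventually
has rank exactly $d$. It then also maximizes the likelihood under the restriction
$\rank(b)=d$ used by Samadi and Herath (2023), and the two definitions agree.

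\section{Asymptotic Properties}\label{asymptotics}

The orthogonal projection onto $\Span(G)$ for the norm \eqref{norm} is
\[
\Pi=G(G'JG)^\dagger G'J .
\]
All the limit results come from the following deterministic expansion.

\begin{proposition}\label{projection}
For each of the four models, with $d=\rank(\beta)$ and
$u=\dim\mathcal E_\Sigma(\beta)$, every MLE satisfies
\begin{equation}\label{expansion}
\wh h-h_0=\Pi(\wt h-h_0)+o(\|\wt h-h_0\|)
\qquad\text{as }(\wt h,\wh\Gamma)\to(h_0,\Gamma).
\end{equation}
\end{proposition}

For normal errors, $\wt h$ has asymptotic covariance matrix $J^{-1}$, and the
expansion gives the main theorem.

\begin{proposition}[Samadi and Herath, 2023, Proposition 4]\label{main}
In the setting of Section \ref{models}, let
$\varepsilon_t\sim\mathcal N(0,\Sigma)$. For each of the four models,
\[
\sqrt T(\wh h-h_0)\xrightarrow{\mathcal D}\mathcal N(0,V),\qquad
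V=G(G'JG)^\dagger G' .
\]
In particular, $V_{\OLS}=J^{-1}$, $V_{\RR}=H(H'JH)^\dagger H'$ and
$V_{\RE}=R(R'JR)^\dagger R'$. Furthermore,
\begin{align*}
V_{\OLS}-V_{\RR}&=J^{-1/2}Q_{J^{1/2}H}J^{-1/2}\ge0,\\
V_{\RR}-V_{\RE}&=J^{-1/2}(P_{J^{1/2}H}-P_{J^{1/2}R})J^{-1/2}
=J^{-1/2}P_{J^{1/2}H}Q_{J^{1/2}R}J^{-1/2}\ge0,
\end{align*}
and $V_{\OLS}\ge V_{\EV}\ge V_{\RE}$. Consequently,
\begin{align*}
\av(\wh\beta_{\OLS})&\ge\av(\wh\beta_{\RR})\ge\av(\wh\beta_{\RE}),\\
\av(\wh\beta_{\OLS})&\ge\av(\wh\beta_{\EV})\ge\av(\wh\beta_{\RE}).
\end{align*}
\end{proposition}

Splitting $\Span(G)$ into orthogonal subspaces splits the covariance matrix. To
name the pieces, let a subscript list the parameters that are held at their true
values. Thus $\wh\beta_A$ and $\wh\beta_B$ are MLEs in submodels of the RRVAR
model, while $\wh\beta_\Phi$, $\wh\beta_{\Phi,\nu}$, $\wh\beta_{\Phi,B}$ and
$\wh\beta_{\nu,B}$ are MLEs in submodels of the REVAR model. In the last of these
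the unknown basis $F$ satisfies $F'F=I_u$. Put
\[
P_1=A(A'\Sigma^{-1}A)^{-1}A'\Sigma^{-1},\qquad
P_2=B'(B\Gamma B')^{-1}B\Gamma,\qquad Q_i=I-P_i .
\]

\begin{proposition}[Samadi and Herath, 2023, Propositions 5 and 6]\label{decomp}
Under the assumptions of Proposition \ref{main},
$\av(\wh\beta_{\OLS})=\Gamma^{-1}\otimes\Sigma$ and
\begin{align*}
\av(\wh\beta_{\RR})&=(I-Q_2\otimes Q_1)(\Gamma^{-1}\otimes\Sigma)
=\av(\wh\beta_AQ_2')+\av(\wh\beta_B),\\
\av(\wh\beta_{\RE})&=\av(\wh\beta_\Phi)+\av(Q_\Phi\wh\beta_{\nu,B})\\
&=\av(\wh\beta_{\Phi,\nu}Q_2')+\av(\wh\beta_{\Phi,B})
+\av(Q_\Phi\wh\beta_{\nu,B}).
\end{align*}
Here $\av(\wh\beta_AQ_2')=\av(\wh\beta_{\Phi,\nu}Q_2')
=(Q_2\Gamma^{-1})\otimes(P_1\Sigma)$ and
$\av(\wh\beta_B)=(P_2\Gamma^{-1})\otimes\Sigma$.
\end{proposition}

The first expression for $\av(\wh\beta_{\RR})$ goes back to Anderson (2002).

\subsection{Asymptotic Properties under Non-normality}\label{nonnormal}

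The error distribution plays no part in \eqref{expansion}. It enters only through
the limit law of least squares.

\begin{proposition}[cf.\ Samadi and Herath, 2023, Proposition 7]\label{robust}
In the setting of Section \ref{models}, with i.i.d.\ errors having finite fourth
moments,
\begin{equation}\label{ols}
\sqrt T(\wt h-h_0)\xrightarrow{\mathcal D}\mathcal N(0,\wt V),\qquad
\wt V=\diag\big[\Gamma^{-1}\otimes\Sigma,\
\cov\{\vech(\varepsilon_t\varepsilon_t')\}\big].
\end{equation}
For each of the four models, $\avar(\sqrt T\,\wh h)=\Pi\wt V\Pi'$. In particular,
\[
\avar(\sqrt T\,\wh h_{\RE})=R(R'JR)^\dagger R'J\,\wt V\,JR(R'JR)^\dagger R',
\]
and $\av(\wh\beta_{\RE})$ is the leading $q^2p\times q^2p$ block of this matrix.
\end{proposition}

Samadi and Herath (2023) also state that $\wt V$ is positive definite. By
\eqref{ols}, this holds exactly when no nonzero quadratic form in $\varepsilon_t$
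is almost surely constant, as is the case when $\varepsilon_t$ has a density. It
fails when the coordinates of $\varepsilon_t$ are independent symmetric signs,
since then $\varepsilon_{1t}^2=1$. Our proof allows $\wt V$ to be singular.

\section{Discussion}\label{discussion}

The redundancy of the REVAR parameters is harmless because one parameter value
can be selected smoothly. Minimality of the envelope enters the proof once, to
express $\Phi$ through the Krylov matrix. No condition on eigenvalues is needed:
they may be repeated, and $\Omega$ and $\Omega_0$ may share some. Since
Proposition \ref{projection} is deterministic, it also transfers a limit law of
$\sqrt T(\wt h-h_0)$ to the restricted estimators under dependent errors,
provided that $\wh\Gamma$ converges in probability to a fixed positive definite
matrix.

The results concern global maximizers of the likelihood, fixed $p$ and $q$, and
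the true $d$ and $u$. We make no claim about overspecified dimensions or about
approximate solutions from sequential algorithms. The efficiency ordering is
asserted for normal errors only.

\section*{Supplementary Materials}

\subsection*{S1\quad Proof of Lemma \ref{inverse}}

For OLSVAR, take the identity map.

\emph{RRVAR.} Put
\begin{equation}\label{factor}
Y=bB^\dagger,\qquad Z=Y^\dagger b,\qquad s(h)=(Y,Z,S).
\end{equation}
At $h_0$ this gives $Y=A$ and $Z=B$. Near $h_0$, therefore, $Y$ has $d$
independent columns and $s$ is smooth. These columns lie in $\Span(b)$. If
$\rank(b)\le d$, they span it, and $YZ=P_Yb=b$.

\emph{EVAR.} Let $\mathcal K(h)=(b,Sb,\dots,S^{q-1}b)$ be the Krylov matrix. The
column space of $\mathcal K(h_0)$ contains $\Span(\beta)$ and is
$\Sigma$-invariant by the Cayley--Hamilton theorem. It thus contains the
envelope, so $\Phi=\mathcal K(h_0)W$ for some fixed matrix $W$. Put
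\[
F=\mathcal K(h)W,\qquad X=F^\dagger b,\qquad
\Delta=F^\dagger S(F^\dagger)',\qquad
\Delta_0=F_0^\dagger S(F_0^\dagger)',
\]
and $s(h)=(F,X,\Delta,\Delta_0)$. Then $s(h_0)=\theta_0$. Near $h_0$, both $F$
and $F_0$ have full column rank and $s$ is smooth. Suppose that a $u$-dimensional
subspace contains $\Span(b)$ and reduces $S$. It contains the columns of
$\mathcal K(h)$, hence the $u$ independent columns of $F$, and so it equals
$\Span(F)$. Consequently,
\[
g(s(h))=(P_Fb,\ P_FSP_F+Q_FSQ_F)=(b,S).
\]

\emph{REVAR.} Use the EVAR construction, and factor $X=F^\dagger b$ as in
\eqref{factor} by $Y=XB^\dagger$ and $Z=Y^\dagger X$. At $h_0$ this gives $Y=\nu$
and $Z=B$. On $\M_{\RE}$ we have $\rank(X)\le d$, so $YZ=X$ near $h_0$ as before.
\qed

\subsection*{S2\quad Proof of Lemma \ref{nearest}}

The function $\lambda-1-\log\lambda$ is nonnegative, vanishes only at $1$, and
tends to infinity at $0$ and at $\infty$. An upper bound on \eqref{disc}
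therefore confines $S$ to a compact set of positive definite matrices, and then
bounds $b$. Hence the sublevel sets of $D$ are compact, and the minimum on $\M$
is attained.

Along the given sequence, $0\le D(\wh h)\le D(h_0)\to0$. Write
$\wh h=(\wh b,\wh S)$. The first term of \eqref{disc} forces all
$\lambda_i\to1$, so $\wh S\to\Sigma$. The second term then forces
$\wh b\to\beta$.

For any sequence $h=(b,S)\to h_0$, we have
\[
\sum_i(\lambda_i-1-\log\lambda_i)=\frac{1+o(1)}2\sum_i(\lambda_i-1)^2
=\frac{1+o(1)}2\tr\big[\{S^{-1}(S-\wt\Sigma)\}^2\big].
\]
Since $(S,\wh\Gamma)\to(\Sigma,\Gamma)$, comparison of \eqref{disc} with
\eqref{norm} gives $D(h)=\{1+o(1)\}\|h-\wt h\|^2$. Apply this to both sides of
$D(\wh h)\le D(k)$. \qed

\subsection*{S3\quad Proof of Proposition \ref{projection}}

Put $z=\wt h-h_0$ and $v=\wh h-h_0$. Taking $k=h_0$ in \eqref{compare} gives
$v=O(\|z\|)$. If $s_0$ is the Jacobian of $s$ at $h_0$, Lemma \ref{inverse} gives
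$v=g(s(\wh h))-g(s(h_0))=Gs_0v+o(\|v\|)$. Thus
\begin{equation}\label{normalpart}
(I-\Pi)v=o(\|z\|).
\end{equation}
Next take $k=g(\theta_0+G^\dagger\Pi z)=h_0+\Pi z+o(\|z\|)$, which lies in $\M$.
By \eqref{compare},
\[
\|v-z\|^2\le\|(I-\Pi)z\|^2+o(\|z\|^2).
\]
On the other hand, the Pythagorean theorem and \eqref{normalpart} give
\[
\|v-z\|^2=\|\Pi(v-z)\|^2+\|(I-\Pi)z\|^2+o(\|z\|^2).
\]
Hence $\Pi(v-z)=o(\|z\|)$. Adding \eqref{normalpart} yields $v=\Pi z+o(\|z\|)$.
\qed

\subsection*{S4\quad Proofs of Propositions \ref{main} and \ref{robust}}

\emph{Least squares.} The limit \eqref{ols} is classical (see L\"utkepohl, 2005,
Chapter 3); we include the argument for completeness. If $a_j$ is the first
nonzero block of $a\in\R^{qp}$, then $a'x_t$ is $a_j'\varepsilon_{t-j}$ plus a
function of earlier errors. Hence $a'\Gamma a\ge a_j'\Sigma a_j>0$, and
$\Gamma>0$. The ergodic theorem gives $\bar x\to\mu=Ex_t$ and
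$\wh\Gamma\to\Gamma$. The pairs
\[
m_t=\big(\varepsilon_t(x_t-\mu)'\Gamma^{-1},\
\varepsilon_t\varepsilon_t'-\Sigma\big)
\]
form a stationary, ergodic, square-integrable martingale difference sequence. For
any such sequence, $T^{-1/2}\sum_tm_t$ converges in distribution to
$\mathcal N\{0,\cov(m_t)\}$ (Billingsley, 1961, applied to linear combinations).
Here $\cov(m_t)=\wt V$, because $x_t-\mu$ is centered and independent of
$\varepsilon_t$. Since $\bar\varepsilon=O_p(T^{-1/2})$, the identities
\begin{align*}
\wt\beta-\beta&=\frac1T\sum_t\varepsilon_t(x_t-\bar x)'\wh\Gamma^{-1},\\
\wt\Sigma&=\frac1T\sum_t\varepsilon_t\varepsilon_t'
-\bar\varepsilon\bar\varepsilon'-(\wt\beta-\beta)\wh\Gamma(\wt\beta-\beta)'
\end{align*}
give $\sqrt T(\wt h-h_0)=T^{-1/2}\sum_tm_t+o_p(1)$, which proves \eqref{ols}.
Fixed initial values change $y_t$ by a geometrically decaying term, and hence
change the sample moments by only $O_p(T^{-1})$.

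\emph{Limit laws.} By \eqref{ols} and Proposition \ref{projection},
\[
\sqrt T(\wh h-h_0)=\Pi\sqrt T(\wt h-h_0)+o_p(1)
\xrightarrow{\mathcal D}\mathcal N(0,\Pi\wt V\Pi').
\]
This proves Proposition \ref{robust}.

Now let the errors be normal. The inner product of $(0,S)$ with $m_t$ is
$\frac12\varepsilon_t'\Sigma^{-1}S\Sigma^{-1}\varepsilon_t$ minus a constant, and
its variance is $\frac12\tr\{(\Sigma^{-1}S)^2\}=\|(0,S)\|^2$. Thus the second
diagonal block of $\wt V$, like the first, is the inverse of the corresponding
block of $J$. So $\wt V=J^{-1}$, and
\begin{equation}\label{cov}
V=\Pi J^{-1}\Pi'=\Pi J^{-1}=G(G'JG)^\dagger G'=J^{-1/2}P_{J^{1/2}G}J^{-1/2}.
\end{equation}

\emph{Ordering.} By \eqref{param}, $g_{\RE}$ is obtained from $g_{\EV}$ by a
smooth substitution. It is also obtained from $g_{\RR}$ by substituting
$(FY,\,Z,\,F\Delta F'+F_0\Delta_0F_0')$. Both substitutions preserve the true
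values, so the chain rule gives $\Span(R)\subseteq\Span(H)\cap\Span(G_{\EV})$.
Whenever $\Span(X_1)\subseteq\Span(X_2)$, we have
$P_{X_2}-P_{X_1}=P_{X_2}Q_{X_1}\ge0$. With \eqref{cov}, this proves the stated
identities and inequalities for the matrices $V$. Taking leading blocks gives
those for the coefficient estimators. \qed

\subsection*{S5\quad Proof of Proposition \ref{decomp}}

We keep the notation of S3, and write $z_\beta=\wt\beta-\beta$ for the
coefficient part of $z$. By \eqref{cov}, an orthogonal projection $\Pi z$ has
asymptotic covariance matrix $\Pi J^{-1}$, which is additive in $\Pi$. It is
therefore enough to identify the projection belonging to each estimator.

\emph{Submodels other than that with $\nu$ and $B$ known.} The proof in S3
applies to any closed set that has maps $g$ and $s$ as in Lemma \ref{inverse}.
When $A$, $B$, $(\Phi,\nu)$ or $(\Phi,B)$ is known, the set is a linear space
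intersected with $\M_{\OLS}$, and $g$ and $s$ can be taken linear. When $\Phi$ is
known, use S1 with $F$ fixed at $\Phi$. In these five cases and for RRVAR,
$\Span(G)$ is the product of a space of coefficient matrices and a space of
symmetric matrices. As $J$ is block diagonal, the coefficient error equals the
projection of $z_\beta$ onto the first factor, up to $o(\|z\|)$:
\[
\begin{array}{lll}
\text{estimator}&\text{first factor}&\text{projection of }z_\beta\\ \hline
\rule{0pt}{3ex}\wh\beta_A,\ \wh\beta_{\Phi,\nu}&\{AZ\}&P_1z_\beta\\
\wh\beta_B&\{YB\}&z_\beta P_2'\\
\wh\beta_{\Phi,B}&\{\Phi YB\}&P_\Phi z_\beta P_2'\\
\wh\beta_{\RR}&\{AZ+YB\}&P_1z_\beta Q_2'+z_\beta P_2'=z_\beta-Q_1z_\beta Q_2'\\
\wh\beta_\Phi&\{AZ+\Phi YB\}&P_1z_\beta Q_2'+P_\Phi z_\beta P_2'
\end{array}
\]
Here $Y$ and $Z$ range over all matrices of the appropriate sizes. To check the
last column, note that $\Sigma^{-1}P_1$, $\Sigma^{-1}P_\Phi$ and $\Gamma P_2$ are
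symmetric. Each listed map is therefore self-adjoint for \eqref{norm}. It also
takes values in the listed space and fixes that space pointwise, because
$P_1A=P_\Phi A=A$ and $BP_2'=B$.

In each of the last two rows, both summands are themselves orthogonal
projections. Since $\beta Q_2'=0$, the first summand is the leading term of both
$\wh\beta_AQ_2'$ and $\wh\beta_{\Phi,\nu}Q_2'$. The rule
$\vect(PbQ')=(Q\otimes P)\vect(b)$ now gives all the Kronecker formulas, the
decomposition for RRVAR, and
\[
\av(\wh\beta_\Phi)=\av(\wh\beta_{\Phi,\nu}Q_2')+\av(\wh\beta_{\Phi,B}).
\]

\emph{The additional directions for REVAR.} Write a variation of $F$ at $\Phi$ as
$\dot F=\Phi N+\Phi_0K$. Differentiating $F_0'F=0$ shows that
$\dot F_0=\Phi_0N_0-\Phi K'$ for some $N_0$. The effects of $N$ and $N_0$ on
$g_{\RE}$ can also be produced by varying $Y$, $\Delta$ and $\Delta_0$. What
remains is $(\dot F,\dot F_0)=U(\Phi,\Phi_0)$, where $U=\Phi_0K\Phi'-\Phi K'\Phi_0'$
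is skew-symmetric. Its effect on $g_{\RE}$ is
\[
r(K)=(U\beta,\ U\Sigma-\Sigma U)
=(\Phi_0K\xi,\ \Phi_0C\Phi'+\Phi C'\Phi_0'),\qquad C=K\Omega-\Omega_0K .
\]
Every $K$ arises from a curve $\exp(\tau U)(\Phi,\Phi_0)$ of orthogonal matrices.
Thus requiring $(F,F_0)$ to be orthogonal does not change $\Span(R)$.

The directions available when $\Phi$ is known have coefficient columns in
$\Span(\Phi)$ and a covariance part that is block diagonal in the basis
$(\Phi,\Phi_0)$. Since $\Sigma$ is block diagonal in this basis, they are
orthogonal to every $r(K)$. Let $\Pi_\Phi$ project onto those directions, and let
$\Pi_r$ project onto the range of $r$. We have shown that
\begin{equation}\label{split}
\Pi_{\RE}=\Pi_\Phi+\Pi_r .
\end{equation}

\emph{The submodel with $\nu$ and $B$ known.} Its parameter set is
\[
\{(F\xi,S)\in\M_{\OLS}:F'F=I_u,\ \Span(F)\text{ reduces }S\}.
\]
This subset of $\M_{\RE}$ is closed, because $F$ ranges over a compact set. Let
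$\wh h=(\wh\beta_{\nu,B},\wh S)=h_0+v$ be its MLE. The argument leading to
\eqref{normalpart} gives $v=O(\|z\|)$ and $v=\Pi_{\RE}v+o(\|z\|)$. By
\eqref{split}, $Q_\Phi\wh\beta_{\nu,B}$ is therefore the coefficient part of
$\Pi_rv$, up to $o(\|z\|)$.

Put $w=\Pi_r(z-v)$, and choose $K=O(\|z\|)$ with $r(K)=w$. For the corresponding
$U$, the point
\[
k=\big(e^U\wh\beta_{\nu,B},\ e^U\wh Se^{-U}\big)=\wh h+w+O(\|z\|^2)
\]
lies in the same submodel, since $e^U$ is orthogonal. By \eqref{compare},
\[
\|z-v\|^2\le\|z-v-w\|^2+o(\|z\|^2)=\|z-v\|^2-\|w\|^2+o(\|z\|^2).
\]
Thus $w=o(\|z\|)$, and $Q_\Phi\wh\beta_{\nu,B}$ is the coefficient part of
$\Pi_rz$, up to $o(\|z\|)$. Multiplying \eqref{split} by $J^{-1}$ and taking
leading blocks gives
$\av(\wh\beta_{\RE})=\av(\wh\beta_\Phi)+\av(Q_\Phi\wh\beta_{\nu,B})$. \qed

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{4pt}

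Anderson, T. W. (1951), ``Estimating linear restrictions on regression
coefficients for multivariate normal distributions'', {\em Annals of Mathematical
Statistics}, 22, 327--351.

Anderson, T. W. (2002), ``Canonical correlation analysis and reduced rank
regression in autoregressive models'', {\em Annals of Statistics}, 30,
1134--1154.

Billingsley, P. (1961), ``The Lindeberg--L\'evy theorem for martingales'',
{\em Proceedings of the American Mathematical Society}, 12, 788--792.

Bura, E., Duarte, S., Forzani, L., Smucler, E. and Sued, M. (2018), ``Asymptotic
theory for maximum likelihood estimates in reduced-rank multivariate generalized
linear models'', {\em Statistics}, 52, 1005--1024; arXiv:1710.04349.

Chernoff, H. (1954), ``On the distribution of the likelihood ratio'',
{\em Annals of Mathematical Statistics}, 25, 573--578.

Cook, R. D., Forzani, L. and Zhang, X. (2015), ``Envelopes and reduced-rank
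regression'', {\em Biometrika}, 102, 439--456.

Cook, R. D., Helland, I. S. and Su, Z. (2013), ``Envelopes and partial least
squares regression'', {\em Journal of the Royal Statistical Society, Series B},
75, 851--877.

Cook, R. D., Li, B. and Chiaromonte, F. (2007), ``Dimension reduction in
regression without matrix inversion'', {\em Biometrika}, 94, 569--584.

Cook, R. D., Li, B. and Chiaromonte, F. (2010), ``Envelope models for
parsimonious and efficient multivariate linear regression'' (with discussion),
{\em Statistica Sinica}, 20, 927--1010.

Ding, S. and Cook, R. D. (2018), ``Matrix variate regressions and envelope
models'', {\em Journal of the Royal Statistical Society, Series B}, 80, 387--408.

Geyer, C. J. (1994), ``On the asymptotics of constrained M-estimation'',
{\em Annals of Statistics}, 22, 1993--2010.

Halko, N., Martinsson, P. G. and Tropp, J. A. (2011), ``Finding structure with
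randomness: probabilistic algorithms for constructing approximate matrix
decompositions'', {\em SIAM Review}, 53, 217--288.

L\"utkepohl, H. (2005), {\em New Introduction to Multiple Time Series Analysis},
Berlin: Springer.

Ma, L., Liu, L. and Yang, W. (2021), ``Envelope methods with ignorable missing
data'', arXiv:2103.12946.

Samadi, S. Y. and Herath, H. M. W. B. (2023), ``Reduced-rank envelope vector
autoregressive models'', {\em Journal of Business \& Economic Statistics},
doi:10.1080/07350015.2023.2260862; arXiv:2309.12902.

Shapiro, A. (1986), ``Asymptotic theory of overparameterized structural models'',
{\em Journal of the American Statistical Association}, 81, 142--149.

Velu, R. P., Reinsel, G. C. and Wichern, D. W. (1986), ``Reduced rank models for
multiple time series'', {\em Biometrika}, 73, 105--118.

Wang, L. and Ding, S. (2018), ``Vector autoregression and envelope model'',
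{\em Stat}, 7, e203.

\endgroup
\end{document}
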